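\documentclass{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{Non-overshooting quasi-continuous control of single-input linear
plants: solvability and the least local settling time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ruderman and Efimov stabilized a perturbed double integrator in finite
time and without overshoot, from every state with a nonzero output, by a
static feedback that is continuous during convergence. We determine how
far this result extends among known, controllable, single-input
single-output linear plants with measured state and bounded matched
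disturbances. Stable non-overshooting finite-time control from all such
states is possible if and only if the relative degree is at most two and
the plant has no real zero. The least worst-case settling time, in the
limit of small initial states, equals the longest time $T_*$ for which a
nontrivial solution of the zero dynamics can keep its sign. For one pair
of zeros $\alpha\pm\mathrm{i}\omega$, this is $\pi/\omega$. No input of
any amplitude does better, even without disturbances. The bound is
attained by an implicitly defined static feedback with one gain, which
is locally Lipschitz wherever the output is nonzero. The plant need not
be minimum phase.
\end{abstract}

\section{Introduction}
\label{sec:1}

Many positioning tasks require that the output reaches its reference in
finite time, despite disturbances, and never passes it. Non-overshooting
step responses from rest have long been studied for linear plants, see
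e.g. \cite{darbha}. For nonzero initial states, the backstepping design
\cite{krstic} selects its gains according to the initial condition.
Finite-time versions were obtained by homogeneity, for integrator chains
in \cite{pk1} and for linear systems on invariant cones in \cite{pk2}.
Bounded matched disturbances can be rejected with a control signal that
stays continuous until convergence by quasi-continuous sliding mode
algorithms \cite{levant}.

Ruderman and Efimov \cite{re} combined these features for $\ddot y=u+d$.
Their feedback $u=-\gamma\sign y-|\dot y|\dot y/|y|$ has a single gain
and serves all initial states with $y\neq0$. Both the state excursion and
the settling time are required there to vanish with the initial state.
The law was later regularized \cite{re2} and modified \cite{re3}, again
for the double integrator. It is natural to ask which other plants admit
such a control. A mass that carries an elastically attached load, for
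instance, still has relative degree two, but it also has a pair of zeros.

The closest results on this question concern open-loop control. An output
of fixed sign acts as a one-sided input to the zero dynamics. Real
eigenvalues obstruct controllability by such inputs \cite{brammer}, and
corresponding tests under conic state constraints are given in
\cite{heemels}. Loh\'eac, Tr\'elat and Zuazua \cite{ltz1,ltz2} showed
that one-sided constraints can enforce a positive minimal transfer time,
even for unbounded inputs. Our lower bound on the settling time is an
instance of the duality argument used in this literature. Open-loop
controllability, however, does not tell whether a continuous static
feedback exists, or how much time is lost by requiring stability and
disturbance rejection. Homogeneous finite-time designs cannot answer
this, since their settling time vanishes with the initial state.

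The present work shows that, in the worst case over small initial states,
no time is lost. For every controllable single-input plant of relative
degree at most two without real zeros, we construct a stabilizing,
disturbance-rejecting, quasi-continuous feedback which attains the
open-loop bound $T_*$. Both restrictions on the plant are necessary. In
particular, the specification of \cite{re}, taken literally, can be met
only for plants of order one or two without zeros. The design uses
Korobov's controllability function \cite{korobov}, also known as the
implicit Lyapunov function \cite{pef}, with a time weight borrowed from
\cite{ks}. The ellipsoids of that method are replaced by convex sets
generated from non-overshooting motions. These sets are not small at the
level $T_*>0$, so the usual stability argument is not available. We
deduce stability from the optimality of the settling time instead.

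Section \ref{sec:2} states the problem and the control law, and gives a
mechanical example. Convergence, boundedness of the control, and
stability are proved in Section \ref{sec:3}. Section \ref{sec:4} contains
the lower bounds and the resulting characterization, Theorem
\ref{thm:main}. A summary follows in Section \ref{sec:5}, and two
geometric lemmas are proved in the Appendix.

\section{Nonlinear feedback control for plants with zeros}
\label{sec:2}

We first specify the plants and the control goal, then define the
feedback, and finally illustrate the role of the zeros. Below, $|\cdot|$
is the Euclidean norm, $\conv$ and $\cone$ denote the convex and the
convex conic hull, and $\sat$ is the saturation at $\pm1$. The class
$\mathcal K$ consists of the continuous, strictly increasing functions on
$[0,\infty)$ that vanish at zero.

\subsection{Problem statement}

Consider a known controllable plant
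\begin{equation}
\dot x=Ax+b(u+d),\qquad x\in\mathbb R^n,\quad u,d\in\mathbb R,
\label{eq:plant}
\end{equation}
with a nonzero scalar linear output $y$. The state is measured, and the
unknown measurable disturbance satisfies $\|d\|_\infty\le D$, $D>0$. Let
$r\ge1$ be the relative degree and $m=n-r$. After scaling the output, the
controller canonical form gives $y=N(\mathrm d/\mathrm dt)\xi$, where
$\xi$ is its first coordinate and $N$ is monic of degree $m$. The roots
of $N$ are the \emph{zeros} of the plant. We work in the coordinates
\[
x=(\eta,y,\dot y,\dots,y^{(r-1)}),\qquad
\eta=(\xi,\dots,\xi^{(m-1)}),
\]
in which $b$ is the last unit vector $e_n$ and
\begin{equation}
\dot\eta=F\eta+gy,\qquad y^{(r)}=a^\top x+u+d.
\label{eq:normal}
\end{equation}
Here $(F,g)$ is the controllable companion pair of $N$. For $m=0$, all
terms containing $\eta$ are omitted.

As in \cite{re}, let $\mathbb X=\{x:y\ne0\}\cup\{0\}$. Given
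$T_0\in[0,\infty)$, we look for a controller and functions
$\sigma,\tau\in\mathcal K$ such that, for all $x(0)\in\mathbb X$ and
$\|d\|_\infty\le D$, the solutions exist for $t\ge0$ and satisfy
\begin{itemize}
\item[(P1)] $x(t)\in\mathbb X$ for all $t\ge0$;
\item[(P2)] $|x(t)|\le\sigma(|x(0)|)$ for all $t\ge0$;
\item[(P3)] $x(t)=0$ for all $t\ge T_0+\tau(|x(0)|)$.
\end{itemize}
Property (P1) says that the output can reach zero only together with the
whole state. The goal of \cite{re} is the case $T_0=0$. We call the least
feasible $T_0$ the \emph{least local settling time}.

For $q\in\mathbb R^m$ put $\psi_q(s)=q^\top e^{-Fs}g$. By controllability,
$\psi_q$ is a nonzero analytic function if $q\ne0$. Define
\begin{equation}
T_*=\sup\{T\ge0:\exists\,q\ne0,\ \psi_q\ge0\text{ on }[0,T]\},
\label{eq:Tstar}
\end{equation}
and $T_*=0$ if $m=0$. The functions $\psi_q(-t)$ are exactly the
solutions of $N(\mathrm d/\mathrm dt)\xi=0$. Thus, $T_*$ is the longest
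time for which a nontrivial solution of the zero dynamics keeps its sign.
It is finite if and only if no zero is real, see Proposition
\ref{prop:T}. For $m\ge1$ we have $T_*>0$, and compactness of the unit
sphere gives a unit vector $q_*$ with $\psi_{q_*}\ge0$ on $[0,T_*)$. The
functions $\psi_q$ enter through the variation of constants formula:
\begin{equation}
\eta(T)=0\;\Longrightarrow\;
q^\top\eta(0)=-\int_0^T\psi_q(t)y(t)\,\mathrm dt .
\label{eq:moment}
\end{equation}

\subsection{Control law}

Assume $T_*<\infty$ and let $\Omega=\{x:y>0\}$. We start with a countable
family of non-overshooting motions, parametrized by the remaining time
$s$. For each integer $j\ge1$ and each rational $L>0$, define on $[0,L]$
\begin{gather*}
Y(s)=\begin{cases}
s^re^{-js}(1-s/L), & r=2,\\
s^re^{-js}, & r\ne2,
\end{cases}\\
E(s)=-\int_0^se^{-F(s-\nu)}g\,Y(\nu)\,\mathrm d\nu,\\
X=\bigl(E,\,Y,\,-Y',\dots,(-1)^{r-1}Y^{(r-1)}\bigr).
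\end{gather*}
Then $t\mapsto X(s-t)$ solves \eqref{eq:normal} with $d=0$ and a bounded
input, and it arrives at the origin at $t=s$. Enumerate these \emph{arcs}
as $X_k:[0,L_k]\to\mathbb R^n$, $k\ge1$. Multiply each by a positive
constant, so that $|X_k|$ and the modulus of its input are at most $1/k$.
Put
\[
R_s=\{X_k(\nu):k\ge1,\ 0\le\nu\le\min(s,L_k)\},
\]
and $R_s=\{0\}$ for $s<0$. These sets contain the origin, lie in the unit
ball, and are compact because $X_k\to0$ uniformly. For $\theta>0$ and
$p\in\mathbb R^n$, let
\begin{gather}
h(s,p)=\max_{z\in R_s}p^\top z\ \ge0,\nonumber\\
H(\theta,p)=\Bigl(2\int_0^\theta\Bigl(1-\frac s\theta\Bigr)
h(s,p)^2\,\mathrm ds\Bigr)^{1/2},\label{eq:H}\\
K_\theta=\{x:p^\top x\le H(\theta,p)\ \text{for all }p\}.\nonumber
\end{gather}
The compact convex sets $K_\theta$ grow with $\theta$. For $x\in\Omega$,
define $\Theta(x)$ and $p(x)$ by
\begin{equation}
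\begin{gathered}
\Theta(x)=\min\{\theta>0:x\in K_\theta\},\\
p(x)^\top x=H\bigl(\Theta(x),p(x)\bigr)=1.
\end{gathered}
\label{eq:Theta}
\end{equation}
By Lemma \ref{lem:Theta} in the Appendix, both are uniquely defined and
continuous. A partition of unity therefore provides a smooth
$\zeta:\Omega\to\mathbb R$ with
\begin{equation}
\bigl|\zeta-8\Theta(1+\sqrt\Theta)\,p^\top b\bigr|\le1
\quad\text{on }\Omega.
\label{eq:zeta}
\end{equation}
Set $\kappa=-(1+\sqrt\Theta)\sat\zeta$ on $\Omega$, and extend by
$\kappa(-x)=-\kappa(x)$ and $\Theta(-x)=\Theta(x)$. The control is
\begin{equation}
u=\gamma\,\kappa(x/\gamma)\qquad\text{for }y\ne0,
\label{eq:ctrl}
\end{equation}
with a gain $\gamma\ge D$. It is locally Lipschitz on $\{y\ne0\}$, and
the gain enters it in the same way as in the law of \cite{re}.

By a closed-loop solution we mean any motion of \eqref{eq:plant} whose
input is locally integrable and obeys \eqref{eq:ctrl} for almost all $t$
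with $y(t)\ne0$. This includes the sliding mode $x\equiv0$, with the
equivalent control $-d\in[-\gamma,\gamma]$. Nothing is imposed on
$\{y=0\}$, so the uniqueness proved below does not depend on a convention
for the discontinuity.

\subsection{Example}

Let the unit mass of \cite{re} carry a load of mass $\mu>0$ and position
$w$, attached by a spring and a damper:
\[
\ddot y=u+d-\mu\ddot w,\qquad
\ddot w=\omega^2(y-w)+2\beta\omega(\dot y-\dot w),
\]
where $\omega>0$ and $\beta\ge0$. This plant is controllable, with $r=2$
and $N(s)=s^2+2\beta\omega s+\omega^2$. By the results below, its least
local settling time is
\[
T_*=\frac{\pi}{\omega\sqrt{1-\beta^2}}\qquad\text{for }\beta<1,
\]
however light the load and however strong the actuator. Damping increases
this time, and for $\beta\ge1$ the problem has no solution. The
obstruction is easily seen for $\beta=0$ and $\omega=1$. Arrival at time
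$T$ then requires $\int_0^Ty(t)\sin t\,\mathrm dt=w(0)$. If
$w(0)\le0<y(0)$ and the output stays nonnegative, this forces $T>\pi$.

\section{Analysis}
\label{sec:3}

We first show, for any relative degree, that the control brings the state
to the origin without overshoot. Stability and the uniform estimate of
the settling time are then derived for $r\le2$. Replacing $x$ by
$\pm x/\gamma$, we take $\gamma=1$, $|d|\le1$ and $y(0)>0$ in the proofs.

Three properties of the construction will be used repeatedly. First, $h$
is nondecreasing in $s$, so that
$\lambda h(s,p)\le H(\theta,p)\le\sqrt\theta\,h(\theta,p)$ for
$0<s<\theta$, where
\[
\lambda=\lambda(s,\theta)=(\theta-s)/\sqrt\theta<\sqrt\theta.
\]
Since $h(s,\cdot)$ is the support function of $\conv R_s$, this gives
\begin{equation}
\lambda\conv R_s\subset K_\theta\subset\sqrt\theta\,\conv R_\theta .
\label{eq:incl}
\end{equation}
In particular, $|x|\le\sqrt\theta$ on $K_\theta$. Second, the output is
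positive at all nonzero points of the arcs, except at their end points
for $r=2$, where $y=0$ and $\dot y>0$. Hence $y\ge0$ on
$\cone R_\theta$, and
\begin{equation}
0\ne x\in\cone R_\theta,\ y=0\;\Longrightarrow\;r=2,\ \dot y>0.
\label{eq:wall}
\end{equation}
Third, if $q\ne0$ and $\psi_q\ge0$ on $[0,\theta]$, then
\eqref{eq:moment} applied to the arcs yields
\begin{equation}
q^\top\eta<0\quad\text{on }\cone R_\theta\setminus\{0\}.
\label{eq:neg}
\end{equation}

\subsection{Existence of solutions, convergence and control boundedness}

\begin{prop}
\label{prop:conv}
Let $r\ge1$, $T_*<\infty$ and $\gamma\ge D$. For any $x(0)$ with
$y(0)\ne0$ and any $\|d\|_\infty\le D$, there is
$T\le\Theta(x(0)/\gamma)$ such that \eqref{eq:plant}, \eqref{eq:ctrl} has
a unique solution on $[0,T]$, with $y\ne0$ on $[0,T)$ and $x(T)=0$. On
$[0,T)$, the function $\Theta(x(t)/\gamma)$ decreases, and the control is
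continuous with
\[
|u(t)|\le\gamma\bigl(1+\sqrt{\Theta(x(0)/\gamma)}\bigr).
\]
Moreover, $\limsup_{\gamma\to\infty}\Theta(x(0)/\gamma)\le T_*$.
\end{prop}

\begin{proof}
Since $\kappa$ is locally Lipschitz, there is a unique maximal solution
in $\Omega$, defined on some $[0,T)$. By Lemma \ref{lem:Theta},
$\nabla\Theta=p/H_\theta$ with $H_\theta=\partial H/\partial\theta>0$,
and \eqref{eq:HJ} together with $|d|\le1$ gives
\[
H_\theta\,(\dot\Theta+1)\le-\frac1{2\Theta}
+(1+\sqrt\Theta)\bigl(|p^\top b|-p^\top b\,\sat\zeta\bigr).
\]
If $8\Theta(1+\sqrt\Theta)|p^\top b|\ge2$, then
$\sat\zeta=\sign(p^\top b)$ by \eqref{eq:zeta}, and the last term
vanishes. Otherwise it is at most
$2(1+\sqrt\Theta)|p^\top b|\le1/(2\Theta)$. Hence $\dot\Theta\le-1$ almost
everywhere, which proves the bounds on $T$ and $u$.

The solution stays in the compact set $K_{\Theta(x(0))}$ and has a
bounded derivative. It therefore has a limit $x(T)$ in this set, and
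$y(T)=0$ by maximality. If $x(T)\ne0$, then \eqref{eq:incl} and
\eqref{eq:wall} give $r=2$ and $\dot y(T)>0$. This is impossible, since
$y>0$ before $T$.

Finally, let $T_*<s<\theta$. By Lemma \ref{lem:polar}(b),
$x(0)\in\cone R_s$. So $x(0)/\gamma\in\lambda\conv R_s\subset K_\theta$
for all large $\gamma$.
\end{proof}

\subsection{Analysis of stability and settling time}

Proposition \ref{prop:conv} does not yet give (P2) and (P3), for two
reasons. The function $\Theta$ can be large at small states close to
$\{y=0\}$. Also, for $m\ge1$ the sets $K_\theta$ do not shrink to the
origin as $\theta\downarrow T_*$. The next lemma removes the first
difficulty, and it is the place where $r\le2$ is needed.

\begin{lem}
\label{lem:reach}
Let $r\le2$, $\gamma=1\ge D$ and $s>T_*$. There is $M>0$, depending on
$s$, with the following property. If $\theta>s$, $x(0)\in\Omega$ and
$M|x(0)|<\lambda(s,\theta)$, then $x(t_1)\in K_\theta$ for some
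$t_1\le M|x(0)|$, and $|x(t)|\le M|x(0)|$ on $[0,t_1]$.
\end{lem}

\begin{proof}
Write $x=(\bar x,x_n)$. We claim that there is $C\ge1$ such that, for
every $x\in\Omega$,
\begin{equation}
\bar z=\bar x\quad\text{for some }z\in C|\bar x|\conv R_s .
\label{eq:lift}
\end{equation}
It suffices to show that the image of $\cone R_s$ under $x\mapsto\bar x$
contains $\pm e_1,\dots,\pm e_m$ and, if $r=2$, also $e_{m+1}$. Lemma
\ref{lem:polar}(b) settles the case $r=1$, and it provides $e_{m+1}$ for
$r=2$. In the latter case, the end points of the arcs with $L\le s$ are
mapped to positive multiples of $(E(L),0)$. If $q^\top E(L)\le0$ for all
of them, then \eqref{eq:lim} gives $\psi_q(L)\ge0$ for all rational
$L\in(0,s]$, so $q=0$ by \eqref{eq:Tstar}. The convex cone generated by
these $E(L)$ is thus dense in $\mathbb R^m$, and hence equal to it. This
proves \eqref{eq:lift}.

Choose $\delta\in(0,1)$ with $C\delta\le1/2$, $|a|\delta\le1/2$ and
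$(1+C)\delta\le2\sqrt s$. Consider $x\in\Omega\setminus K_\theta$ with
$|x|<\delta\lambda$. Then $\Theta(x)>\theta$, and $z\in\frac12K_\theta$
by \eqref{eq:incl}. For $p=p(x)$ this implies $p^\top z\le1/2$, that is,
\[
(p^\top b)(x_n-z_n)=p^\top(x-z)\ge1/2 .
\]
Since $|z_n|\le C|\bar x|$, we have
$|x_n-z_n|\le(1+C)\delta\lambda\le2\theta$. So
$|p^\top b|\ge1/(4\theta)$, and \eqref{eq:zeta} gives
$u=-\iota(1+\sqrt\Theta)$ with $\iota=\sign(p^\top b)$. Consequently,
\[
\iota x_n\ge-C|\bar x|,\qquad
\iota\dot x_n\le|a|\delta\lambda-\sqrt\Theta\le-\sqrt\theta/2 .
\]

If $x(0)\in K_\theta$, take $t_1=0$. Otherwise, with $M\ge1/\delta$, let
$[0,t_1)$ be the maximal interval on which $t<1$,
$x(t)\in\Omega\setminus K_\theta$ and $|x(t)|<\delta\lambda$. The sign
$\iota$ is constant there by continuity of $p$, so
\begin{equation}
-C|\bar x(t)|\le\iota x_n(t)\le|x(0)|-t\sqrt\theta/2 .
\label{eq:squeeze}
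\end{equation}
Thus $|x_n|\le|x(0)|+C|\bar x|$, while
$|\dot{\bar x}|\le\|A\|\,|x|$. Gronwall's inequality gives
$|x(t)|\le C_1|x(0)|$ on $[0,t_1]$, with $C_1\ge1$ depending only on $C$
and $A$. Then \eqref{eq:squeeze} yields $t_1\le C_2|x(0)|/\sqrt\theta$
with $C_2=2(1+CC_1)$. Take
$M=\max\{C_1/\delta,\,C_2,\,C_2/\sqrt s\}$. Both claimed estimates hold,
and also $t_1<1$ and $|x(t_1)|<\delta\lambda$. Therefore $x(t_1)$ lies
outside the open set $\Omega\setminus K_\theta$. The solution leaves
$\Omega$ only at $0\in K_\theta$, so $x(t_1)\in K_\theta$.
\end{proof}

The second difficulty is resolved by \eqref{eq:moment}. A solution that
starts near the origin and arrives shortly after $T_*$ has no time for a
large excursion.

\begin{thm}
\label{thm:stab}
Let $r\le2$ and $T_*<\infty$. There are $\sigma,\tau\in\mathcal K$,
independent of $\gamma$ and $D$, such that for all $\gamma\ge D$,
$x(0)\in\mathbb X$ and $\|d\|_\infty\le D$ the system \eqref{eq:plant},
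\eqref{eq:ctrl} has a unique solution on $[0,\infty)$. It stays in
$\mathbb X$ and satisfies
\begin{gather*}
|x(t)|\le\gamma\,\sigma(|x(0)|/\gamma)\quad\text{for all }t\ge0,\\
x(t)=0\quad\text{for all }t\ge T_*+\tau(|x(0)|/\gamma).
\end{gather*}
\end{thm}

\begin{proof}
Consider the solutions with $x(0)\in\Omega$ and $|x(0)|\le\rho$, up to
their arrival time $T$. Let $\bar\sigma(\rho)$ and $\bar T(\rho)$ be the
suprema of $\max_{t\le T}|x(t)|$ and of $T$ over all of them. If
$T_*<s<\theta$ and $M\rho<\lambda(s,\theta)$, then Lemma \ref{lem:reach}
and Proposition \ref{prop:conv} give
\[
\bar\sigma(\rho)\le\max\{M\rho,\sqrt\theta\},\qquad
\bar T(\rho)\le M\rho+\theta .
\]
For fixed $\rho$ and $s$, this applies to all large $\theta$, so both
functions are finite. For fixed $s$ and $\theta$, it applies to all small
$\rho$. Hence $\lim_{\rho\downarrow0}\bar T(\rho)\le T_*$. If $m=0$, it
also follows that $\bar\sigma(\rho)\to0$ as $\rho\downarrow0$.

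Let $m\ge1$, and suppose that $\bar\sigma(\rho)>\varepsilon>0$ for all
$\rho>0$. Take $\theta_k\downarrow T_*$. For each $k$, apply Lemma
\ref{lem:reach} to a solution that starts sufficiently close to the
origin and exceeds $\varepsilon$. Restart its time at $t_1$, and extend
it by zero after arrival. We obtain solutions $x^k$ and times
$t_k\le\theta_k$ such that
\[
x^k(0)\to0,\qquad x^k(\theta_k)=0,\qquad |x^k(t_k)|>\varepsilon,
\]
and $x^k(t)\in K_{\theta_k}$ for all $t$. Their outputs $y^k$ are
nonnegative and uniformly bounded. By \eqref{eq:moment},
\[
\int_0^{T_*}\psi_{q_*}y^k\,\mathrm dt\le|\eta^k(0)|
+\int_{T_*}^{\theta_k}|\psi_{q_*}|\,y^k\,\mathrm dt\to0 .
\]
On $[0,T_*]$, the function $\psi_{q_*}$ is positive except at finitely
many points. It follows that $\int_0^{\theta_k}y^k\,\mathrm dt\to0$, and
then $\eta^k\to0$ uniformly by \eqref{eq:normal}. A limit point of
$x^k(t_k)$ is therefore nonzero and has $\eta=0$. It belongs to $K_{T_*}$
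by continuity of $H$. This contradicts \eqref{eq:incl} and \eqref{eq:neg}
with $q=q_*$ and $\theta=T_*$.

Thus $\bar\sigma$ and $\max\{\bar T-T_*,0\}$ are finite, nondecreasing,
and tend to zero at zero. They admit majorants
$\sigma,\tau\in\mathcal K$.

After arrival, the solution can be continued by the sliding mode. It
remains to show that no solution leaves the origin. Suppose that
$x(t')=0$ and $x\ne0$ on $(t',t'']$. If $y$ vanished on a right
neighborhood of $t'$, so would $x$, by \eqref{eq:normal}. Hence there are
times $t\downarrow t'$ with $y(t)\ne0$. Starting from them, we get
$|x(t'')|\le\sigma(|x(t)|)\to0$, a contradiction.
\end{proof}

\begin{rem}
On any bounded set of initial states in $\mathbb X$, and for any
$\varepsilon>0$, a sufficiently large gain in Theorem \ref{thm:stab}
ensures settling within $T_*+\varepsilon$. As in \cite{re}, the control
is bounded along each solution, but the bound is not uniform as $x(0)$
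approaches $\{y=0\}$.
\end{rem}

\section{Limits of performance}
\label{sec:4}

We now show that neither the assumptions of Theorem \ref{thm:stab} nor
the constant $T_*$ can be improved, and we evaluate this constant.

\subsection{Lower bounds and solvability}

\begin{prop}
\label{prop:low}
Consider any motion of \eqref{eq:plant} with a locally integrable input.

(i) Let $m\ge1$, $y(0)\ne0$ and $y(0)\,q_*^\top\eta(0)\ge0$. If
$\eta(T)=0$ for some $T>0$ and $y$ does not change its sign on $[0,T]$,
then $T>T_*$.

(ii) Let $r\ge3$, $y(0)>0$ and $\dot y(0)<0$. If $y(t)\ge0$ for all
$t\ge0$, then $\sup_{t\ge0}|x(t)|\ge\dot y(0)^2/(2y(0))$.
\end{prop}

\begin{proof}
(i) By symmetry, let $y(0)>0$. If $T\le T_*$, then $\psi_{q_*}y$ is
nonnegative on $[0,T]$ and positive for small $t>0$. So
\eqref{eq:moment} gives $q_*^\top\eta(0)<0$, a contradiction.

(ii) Suppose that $B=\sup|x(t)|$ is finite. Since $\ddot y$ is a state
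component, $0\le y(t)\le y(0)+\dot y(0)t+Bt^2/2$. Take
$t=-\dot y(0)/B$.
\end{proof}

The initial states in (i) fill half the volume of every ball centered at
the origin.

\begin{thm}
\label{thm:main}
For the controllable plant \eqref{eq:plant} and $T_0\in[0,\infty)$, a
controller with (P1)--(P3) exists if and only if
\[
r\le2\qquad\text{and}\qquad T_0\ge T_* .
\]
These conditions are necessary for controllers of any kind, even if
$d=0$. When they hold, the static feedback \eqref{eq:ctrl} with any
$\gamma\ge D$ is a solution.
\end{thm}

\begin{proof}
Sufficiency is Theorem \ref{thm:stab}. Conversely, assume (P1)--(P3) for
$d=0$, and replace each solution by zero after its first arrival at the
origin. The resulting motions have outputs of constant sign. If $r\ge3$,
take $\dot y(0)=-1$ and $y(0)\downarrow0$, with all other components
zero. Then Proposition \ref{prop:low}(ii) contradicts (P2). If $m\ge1$,
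Proposition \ref{prop:low}(i) for $x(0)=\rho e_{m+1}$ gives
$T_0+\tau(\rho)>T_*$ for all $\rho>0$. For $m=0$ we have $T_*=0$.
\end{proof}

In particular, $T_0=0$ is feasible exactly for $n=r\le2$.

\begin{rem}
The optimality above is a worst-case one, and a locally Lipschitz
feedback cannot achieve it state by state. Let $m\ge1$, $T_*<\infty$ and
$d=0$, and take any static feedback with (P1) that is locally Lipschitz
on $\Omega$. By Proposition \ref{prop:low}(i), the solution from
$e_{m+1}$ stays in $\Omega$ on $[0,T_*]$, and so do all solutions that
start nearby. On the other hand, Lemma \ref{lem:polar} and the bipolar
theorem show that $e_{m+1}$ lies in the closure of $\cone R_\varepsilon$
for every $\varepsilon>0$. Hence the feedback needs more than $T_*$ from
some states which a superposition of arcs brings to rest within
$\varepsilon$, without overshoot.
\end{rem}

\subsection{Dependence on the zeros}

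The upper estimate below uses the positive delay filters of posicast
control and input shaping \cite{smith,singer}.

\begin{prop}
\label{prop:T}
If some zero is real, then $T_*=\infty$. If $m\ge2$ and the zeros are
$\alpha_i\pm\mathrm i\omega_i$ with $\omega_i>0$, $i=1,\dots,m/2$, listed
with multiplicity, then
\[
\max_i\frac\pi{\omega_i}\le T_*\le\sum_i\frac\pi{\omega_i}.
\]
\end{prop}

\begin{proof}
The solutions $e^{\alpha t}$ and $e^{\alpha_it}\sin\omega_it$ of
$N(\mathrm d/\mathrm dt)\xi=0$ give the first claim and the lower
estimate. The commuting operators
\[
(S_i\xi)(t)=\xi(t)+e^{-\alpha_i\pi/\omega_i}\,\xi(t+\pi/\omega_i)
\]
preserve the form $P(t)e^{ct}$ without raising the degree of the
polynomial $P$. For $c=\alpha_i\pm\mathrm i\omega_i$, the operator $S_i$
cancels its leading term. So the product of all $S_i$ annihilates every
solution $\xi$. This product is the identity plus a positive combination
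of forward shifts by at most $\ell=\sum_i\pi/\omega_i$. If $\xi\ge0$ on
$[0,T]$ with $T>\ell$, then $\xi=0$ on $[0,T-\ell]$, and hence
$\xi\equiv0$.
\end{proof}

If only the output has to settle in finite time, the stable zeros drop
out. Write $N=N_-N_+$ with monic factors, where $N_-$ is Hurwitz and all
roots of $N_+$ have nonnegative real parts. Let $T_*^+$ be the constant
\eqref{eq:Tstar} for $N_+$.

\begin{prop}
Replace (P1) and (P3) by the requirements that $y$ does not change its
sign, $y(t)=0$ for $t\ge T_0+\tau(|x(0)|)$, and $x(t)\to0$. Together with
(P2), they can be met if and only if $r\le2$ and $T_0\ge T_*^+$.
\end{prop}

\begin{proof}
Put $\xi_+=N_-(\mathrm d/\mathrm dt)\xi$, so that
$N_+(\mathrm d/\mathrm dt)\xi_+=y$, and form $\eta_+$ and $x_+$ from
$\xi_+$ as before. With $u=-a^\top x+v$, the state $x_+$ obeys
\eqref{eq:normal} for $N_+$, with $a=0$ and input $v$. Apply Theorem
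\ref{thm:stab} to this system. The remaining coordinates form a Hurwitz
linear system driven by the component $\xi_+$ of $x_+$, which proves
sufficiency. Conversely, $r\le2$ follows as in Theorem \ref{thm:main}. If
$y=0$ on $[T,\infty)$ and $x(t)\to0$, then $\eta_+(T)=0$, since $N_+$ has
no decaying mode. Proposition \ref{prop:low}(i) for $N_+$ and small
initial states gives $T_0\ge T_*^+$.
\end{proof}

\section{Summary}
\label{sec:5}

The control goal of \cite{re} was examined for all controllable
single-input single-output linear plants with bounded matched
disturbances. In its original form, it is feasible only for plants of
order at most two without zeros. If the settling time need not vanish
with the initial state, it is feasible exactly for relative degree at
most two and no real zeros. The least local settling time is then $T_*$,
which depends on the zeros alone and is attained by a quasi-continuous
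static feedback with one gain. For a higher relative degree and no real
zeros, the same feedback still reaches the origin without overshoot.
There (P2) is impossible, and we have not proved uniqueness of the zero
continuation.

The feedback is defined implicitly through infinitely many arcs, and it
uses the exact model and state. Its purpose is to establish what can be
achieved. Finite implementations and the effect of noise remain to be
studied. It is also open whether a single static law can keep the
settling time below $T_*+\varepsilon$ on all of $\mathbb X$.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

The two lemmas below hold for every relative degree. The first one
describes the cone generated by the arcs. As $j\to\infty$, the function
$j^{r+1}Y/r!$ is an approximate identity at $0$, and all its derivatives
tend to zero at each fixed $s\in(0,L]$. So the arcs, before their
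normalization, satisfy
\begin{equation}
\lim_{j\to\infty}\frac{j^{r+1}}{r!}X(s)=\bigl(-e^{-Fs}g,\,0\bigr),
\quad 0<s\le L.
\label{eq:lim}
\end{equation}

\begin{lem}
\label{lem:polar}
Let $\theta>0$. If $h(\theta,p)=0$, then
$p^\top x\equiv q^\top\eta+p_0y$ with $p_0\le0$ and $\psi_q\ge0$ on
$[0,\theta]$. Consequently:

(a) if $p\ne0$ and $h(\theta,p)=0$, then $p^\top x<0$ on
$\Omega\cap\cone R_\theta$;

(b) if $\theta>T_*$, then $\Omega\subset\cone R_\theta$.
\end{lem}

\begin{proof}
Write $p=(q,p_0,\dots,p_{r-1})$ and fix a rational $L>\theta$. Then
$p^\top X(s)\le0$ for all $j$ and all $s\in[0,\theta]$. By
\eqref{eq:lim}, $\psi_q\ge0$ on $[0,\theta]$. Next, let
$\varphi(\nu)=\nu^re^{-\nu}$. For fixed $\nu>0$ and $j\to\infty$,
\[
j^{r-i}Y^{(i)}(\nu/j)\to\varphi^{(i)}(\nu),\qquad
E(\nu/j)=O(j^{-r-1}).
\]
Suppose that some $p_i\ne0$, and take the largest such $i$. Multiplying
$p^\top X(\nu/j)\le0$ by $j^{r-i}$ gives, in the limit,
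$(-1)^ip_i\varphi^{(i)}\le0$ on $(0,\infty)$. For $1\le i<r$, the nonzero
function $\varphi^{(i)}$ has zero integral over $(0,\infty)$, so it takes
both signs. Hence $i=0$ and $p_0<0$, which proves the first claim.

Part (a) follows from \eqref{eq:neg} if $q\ne0$, and from $p_0y<0$ if
$q=0$. For $\theta>T_*$, necessarily $q=0$. By the bipolar theorem, the
closure of $\cone R_\theta$ then contains $\{y\ge0\}$. A convex set
contains the interior of its closure, which gives (b).
\end{proof}

The arcs have speed at most $\|A\|+1$. Therefore $h$ and $H$ are jointly
continuous, and $H(\theta,p)=0$ if and only if $h(\theta,p)=0$. Wherever
$H>0$, the derivative
\[
H_\theta(\theta,p)=\frac1{\theta^2H(\theta,p)}
\int_0^\theta s\,h(s,p)^2\,\mathrm ds
\]
is continuous and positive.

\begin{lem}
\label{lem:Theta}
Let $T_*<\infty$. Then \eqref{eq:Theta} uniquely defines a continuously
differentiable $\Theta:\Omega\to(0,\infty)$ and a continuous
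$p:\Omega\to\mathbb R^n$. With $H_\theta$ evaluated at
$(\Theta(x),p(x))$, they satisfy $\nabla\Theta=p/H_\theta$ and
\begin{equation}
p^\top Ax\le-H_\theta-\frac1{2\Theta}+\sqrt\Theta\,|p^\top b| .
\label{eq:HJ}
\end{equation}
\end{lem}

\begin{proof}
\emph{Existence.} Let $x\in\Omega$. By Lemma \ref{lem:polar}(b) and
\eqref{eq:incl}, $x\in K_\theta$ for large $\theta$, but not for
$\theta<|x|^2$. The function
\[
\Delta(\theta,x)=\max_{|p|=1}\bigl(p^\top x-H(\theta,p)\bigr)
\]
is continuous, and $x\in K_\theta$ if and only if $\Delta\le0$. So the
minimum $\theta=\Theta(x)>0$ exists. Let $\theta'>\theta$ and $|p|=1$. If
$H(\theta,p)>0$, then $p^\top x\le H(\theta,p)<H(\theta',p)$. If
$H(\theta,p)=0$, then $p^\top x<0$ by \eqref{eq:incl} and Lemma
\ref{lem:polar}(a). Hence $\Delta(\cdot,x)$ is positive below $\Theta(x)$
and negative above it. It follows that $\Theta$ is continuous and that
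$\Delta(\theta,x)=0$. Each maximizer in $\Delta(\theta,x)$ has $H>0$,
again by Lemma \ref{lem:polar}(a), and can be scaled to satisfy
\eqref{eq:Theta}.

\emph{Uniqueness.} Let $p'$ and $p''$ satisfy \eqref{eq:Theta}, and let
$\bar p$ be their midpoint. Then
\[
h(s,\bar p)^2\le\Bigl(\frac{h(s,p')+h(s,p'')}2\Bigr)^2
\le\frac{h(s,p')^2+h(s,p'')^2}2 .
\]
Integration gives $H(\theta,\bar p)\le1$, whereas
$H(\theta,\bar p)\ge\bar p^\top x=1$. So equality holds throughout, and
$h(s,p')=h(s,p'')=h(s,\bar p)$ for all $s\in[0,\theta)$. Any maximizer
$z$ of $\bar p^\top z$ on $R_s$ therefore satisfies $(p'-p'')^\top z=0$.
The continuous function $h(\cdot,\bar p)$ vanishes at $0$, but not on all
of $[0,\theta)$, so there are uncountably many such points $z$. One arc
$X_k$ contains uncountably many of them, and $(p'-p'')^\top X_k\equiv0$
by analyticity. The components of $X_k$ vanish at $0$ to the distinct
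orders $n,n-1,\dots,1$, so they are linearly independent. Hence $p'=p''$.
The maximizer in $\Delta(\Theta(x),x)$ is thus unique. It is therefore
continuous in $x$, and so is $p(x)$.

\emph{Gradient.} Let $(\theta,p)$ and $(\theta',p')$ correspond to nearby
points $x$ and $x'$. From $x'\in K_{\theta'}$ and $x\in K_\theta$ we get
\begin{align*}
p^\top(x'-x)&\le H(\theta',p)-H(\theta,p),\\
p'^\top(x'-x)&\ge H(\theta',p')-H(\theta,p').
\end{align*}
By the mean value theorem, for some $\theta_1,\theta_2$ between $\theta$
and $\theta'$,
\[
\frac{p^\top(x'-x)}{H_\theta(\theta_1,p)}\le\theta'-\theta
\le\frac{p'^\top(x'-x)}{H_\theta(\theta_2,p')} .
\]
Letting $x'\to x$ gives $\nabla\Theta=p/H_\theta$, which is continuous.

\emph{Inequality \eqref{eq:HJ}.} Let $0\le t<\theta$ and
$I(t)=\int_0^t|p^\top e^{\nu A}b|\,\mathrm d\nu$. A point of $R_s$ is
moved into $R_{s-t}$ in time $t$ by an input of modulus at most one: it
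follows its arc and rests once it has reached the origin. By variation of
constants,
\[
h(s,e^{tA^\top}p)\le h(s-t,p)+I(t).
\]
Insert this into \eqref{eq:H}, apply Minkowski's inequality, and shift
the integration variable by $t$. Since $x\in K_\theta$, we obtain
\begin{align*}
p^\top e^{tA}x&\le H(\theta,e^{tA^\top}p)\\
&\le\sqrt{1-t/\theta}\;H(\theta-t,p)+\sqrt\theta\,I(t).
\end{align*}
The first and the last expression both equal $1$ at $t=0$. Comparing
their right derivatives there gives \eqref{eq:HJ}.
\end{proof}

\end{document}
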